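\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{Grassmannian optimization has a sharp approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a quadratic function can be maximized over the Grassmannian $\Gr(k,n)$ in polynomial time when $k$ and $n$ grow together. Lai, Lim, and Ye ruled out an $\mathrm{FPTAS}$. We show that (i) for any fixed ratio $k/n<1/4$, it is NP-hard to approximate the maximum of a positive semidefinite quadratic form within a factor $n/(2k)-1$; (ii) a randomized polynomial-time algorithm attains the factor $(1+o(1))\,n/(2k)$ for such forms as $n/k\to\infty$; (iii) a factor $O(n/k)$, measured against the range of the objective, is attainable for arbitrary quadratic polynomials. Unless NP has quasipolynomial-time algorithms, the threshold $n/(2k)$ persists for $n/k$ as large as $(\log n)^{1-\eta}$. The lower bounds carry over to quartic optimization on the Stiefel manifold.
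\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

One eigenvalue decomposition suffices to maximize a linear function over the Grassmannian
\[
\Gr(k,n)=\{P\in\R^{n\times n}: P^2=P=P^\tp,\ \tr P=k\}.
\]
For quadratic programming (QP), Lai, Lim, and Ye \cite{LLY} showed that there is no $\mathrm{FPTAS}$ unless $\mathrm{P}=\mathrm{NP}$. The gaps in their reductions shrink polynomially with $n$, which leaves room for an algorithm that is always within one percent of the optimum. We will see that when $k$ and $n$ grow together, the best possible factor is instead governed by $n/k$. Our lower bounds hold even for positive semidefinite quadratic forms:
\begin{center}
\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll}
\textsc{regime} & \textsc{factor excluded} & \textsc{assumption} & \textsc{result}\\\hline
$k=\lfloor\delta n\rfloor$, $\delta<\frac14$ fixed & $1/(2\delta)-1$ & $\mathrm{P}\ne\mathrm{NP}$ & Theorem~\ref{thm:I}\\
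$n^c\le k=o(n)$ & every constant & $\mathrm{P}\ne\mathrm{NP}$ & Theorem~\ref{thm:I}\\
$n/k\to\infty$, $n/k\le(\log n)^{1-\eta}$ & $(\frac12-\varepsilon)\,n/k$ & $\mathrm{NP}\not\subseteq\mathrm{quasiP}$ & Theorem~\ref{thm:II}
\end{tabular}
\end{center}
We complement them with two randomized polynomial-time algorithms:
\begin{center}
\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll}
\textsc{objective} & \textsc{regime} & \textsc{factor attained} & \textsc{result}\\\hline
positive semidefinite form & $1\le k\le n/2$ & $\bigl(\frac12+O((k/n)^{1/6})\bigr)\,n/k$ & Theorem~\ref{thm:psd}\\
any quadratic polynomial & $2\le k\le n/4$ & $O(n/k)$, relative to the range & Theorem~\ref{thm:gen}
\end{tabular}
\end{center}
In the first and third regimes, then, the lower bound has the right order for all quadratic polynomials, in the measure of error used in \cite{LLY}. For positive semidefinite forms it also has the right leading constant. These results strengthen the theorem of \cite{LLY} in which $k$ may grow. We do not improve its lower bound for fixed $k$.

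The sequels to \cite{LLY} treat Stiefel and flag manifolds \cite{LLT} and the case of a dominant linear term \cite{TKLL}. The best factor that we can extract from published work, assuming only $\mathrm{P}\ne\mathrm{NP}$, is $2-\varepsilon$. It comes from the little noncommutative Grothendieck problem \cite{BRS}, upon restricting the objective to an off-diagonal block of $P$. The exponential time hypothesis gives superconstant factors, through the $2\to4$ norm when $k=1$ \cite{BBHKSZ} and through densest $k$-subgraph \cite{Man}, but these come without matching algorithms. Quadratic maximization over general convex bodies is studied in \cite{BLN}.

Our reduction follows the plan of \cite{GRSW,BRS}: labels are encoded by standard basis vectors, and a linear map is designed to tell these from vectors with no large entry. The new difficulty is that a projection of rank $k\ll n$ can spend all of its rank on a small part of the instance. We overcome this by sampling at many widely separated sample sizes. Multiscale sampling was recently used by Bhattiprolu \cite{Bha} to prove hardness of subspace distortion. There the aim is that some scale detects a concentrated vector, whereas here it is that most scales ignore it. The constant $\frac12$ arises from Clifford matrices, which were used in a hardness proof in \cite{BRS}.

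\subsection*{Notations} We write $[m]=\{1,\dots,m\}$, $t_+=\max(t,0)$, and $\mathbb{S}^n$ for the real symmetric matrices with inner product $\langle X,Y\rangle=\tr(XY)$. The spectral, Frobenius, and nuclear norms of $X$ are $\|X\|$, $\|X\|_\F$, and $\tr|X|$. For a vector, $\|\cdot\|$ is the Euclidean norm. We write $\E_v$ for the uniform average over $v$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Background and assumptions}\label{sec:back}

\subsection{Approximation factors}
Objectives are given by their rational coefficients. We write $f_{\max}$ and $f_{\min}$ for the extreme values of $f$ on $\Gr(k,n)$.

\begin{definition}\label{def:approx}
Let $\rho\ge1$. A point $P\in\Gr(k,n)$ attains the \emph{relative factor} $\rho$ if
\[
f(P)-f_{\min}\ge(f_{\max}-f_{\min})/\rho .
\]
When $f\ge0$, it attains the \emph{factor} $\rho$ if $f(P)\ge f_{\max}/\rho$.
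\end{definition}

A $(1-\varepsilon)$-approximation in the sense of \cite{LLY} is a point with relative factor $1/(1-\varepsilon)$. If $f\ge0$, a point with relative factor $\rho$ also has factor $\rho$. Our hard instances are nonnegative, so our lower bounds apply to both notions.

\subsection{Complexity theoretic assumptions}
Our reductions are deterministic and work in the bit model. We write $\mathrm{quasiP}$ for deterministic time $2^{(\log s)^{O(1)}}$ on inputs of length $s$. To exclude randomized algorithms, replace $\mathrm{P}$ and $\mathrm{quasiP}$ by their bounded-error analogues.

We need one result from complexity theory. Let $\mathcal{C}$ be a list of clauses, each on three distinct variables. In the \emph{$j$-fold game} of $\mathcal{C}$, a referee draws $j$ independent pairs $(c,u)$, with $c$ a uniform clause and $u$ a uniform variable of $c$. One player sees the clauses and returns a satisfying assignment for each. The other sees the variables and returns a bit for each. They win if they agree on $u$ in every pair.

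\begin{theorem}[PCP theorem \cite{ALMSS} and parallel repetition \cite{Raz}]\label{thm:pcp}
There are a rational $\gamma\in(0,1)$ and a polynomial-time map from 3-CNF formulas $\varphi$ to lists $\mathcal{C}$ as above with the following properties. If $\varphi$ is satisfiable, then so is $\mathcal{C}$. Otherwise, for every $j\ge0$, no strategy wins the $j$-fold game with probability more than $\gamma^j$.
\end{theorem}

We may assume that $|\mathcal{C}|$ is a power of two. Indeed, repeating a clause until this holds at most halves the fraction of clauses that must be violated, and so only changes $\gamma$.

As is customary for semidefinite rounding, we describe our algorithms in exact arithmetic. Semidefinite programs, random samples, and eigenvalue decompositions are to be computed to polynomially many bits, and a computed basis $Y$ is returned as the rational point $Y(Y^\tp Y)^{-1}Y^\tp$. The resulting errors are exponentially small and are absorbed by the constants.

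Both algorithms return the best of many samples. Put $\pi=(C_0n)^{-10}$, where $C_0$ is a large absolute constant chosen after all others. The \emph{level} of a random variable $Y\ge0$ is the least $\alpha\ge0$ with $\Pr[Y>\alpha]\le\pi$. Since $\Pr[Y\ge\alpha]\ge\pi$, the largest of $\lceil n/\pi\rceil$ independent samples of $Y$ is at least $\alpha$ with probability at least $1-e^{-n}$. If $Y\le\sigma$ and $U\ge0$ is another random variable, then Cauchy--Schwarz gives
\begin{equation}\label{eq:level}
\E[UY]\le\alpha\,\E U+\sigma\sqrt{\pi\,\E U^2}.
\end{equation}

\section{Satisfiability as an ellipsoid problem}\label{sec:ell}

Let $V$ be a finite set and $R\in\mathbb{N}$. We consider families $a=(a_v)_{v\in V}$ of vectors in $\R^R$, with inner product $\langle a,b\rangle=\E_v\,a_v^\tp b_v$. Such a family is a \emph{labeling} if every $a_v$ is a standard basis vector.

We will construct an ellipsoid that either nearly contains a labeling or contains only families with small entries on average. In \cite{GRSW,BRS} a subspace obtained from Khot's smooth label cover \cite{Khot} plays this role. The version below is more economical in the parameter $\tau$, which matters in Section~\ref{sec:grow}. Its proof combines Khot's idea of leaving most coordinates of a repeated game unchanged with the operator view of repetition in \cite{DS}.

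\begin{lemma}\label{lem:ell}
Let $\varphi$ be a 3-CNF formula of length $s\ge2$ and let $1/\tau\ge2$ be an integer. In time $s^{O(\log(1/\tau))}$ one can construct a set $V$ whose size is a power of two, an integer $R$, and a rational positive definite quadratic form $Q$ on $(\R^R)^V$ such that:
\begin{enumerate}[\upshape (a)]
\item if $\varphi$ is satisfiable, then $Q(x)\le1+\tau$ for some labeling $x$;
\item if $\varphi$ is unsatisfiable, then $Q(a)\le1$ implies $\E_v\|a_v\|^2\le1$ and $\E_v\|a_v\|_\infty\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\mathcal{C}$ and $\gamma$ from Theorem~\ref{thm:pcp}, and index the satisfying assignments $\sigma$ of each clause by $[7]$. With $(c,u)$ drawn as in the game, define a self-adjoint operator $W$ on $(\R^7)^{\mathcal{C}}$ by
\[
\langle x,Wx\rangle=\E\sum_{b\in\{0,1\}}\biggl(\E\Bigl[\sum_{\sigma:\,\sigma(u)=b}x_c(\sigma)\Bigm|u\Bigr]\biggr)^2 .
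\]
Its entries are nonnegative and rational. The inner sum has at most four terms, so $0\preceq W\preceq4I$ by Jensen and Cauchy--Schwarz. Set
\[
\beta=\frac{1-\gamma}{36},\qquad K=(1-\beta)I+\beta W,\qquad \kappa=(1+18\beta^2)\bigl(1-\beta(1-\gamma)\bigr)\le1-18\beta^2 .
\]
Let $t=O(\log(1/\tau))$ be the least integer with $\kappa^t\le\tau^3$. Put $V=\mathcal{C}^t$, $R=7^t$, and
\[
Q_0(a)=(1+18\beta^2)^{-t}\bigl\langle a,(K^{-1})^{\otimes t}a\bigr\rangle,\qquad Q(a)=\langle a,a\rangle+\tau Q_0(a).
\]
These can be computed in the stated time.

Suppose $\varphi$ is satisfiable, and let $x$ be the labeling of $\mathcal{C}$ given by a satisfying assignment. Then $\langle x,Wx\rangle=\langle x,x\rangle=1$, so $\langle x,(K-I)x\rangle=0$. The spectrum of $K$ lies in $[1-\beta,1+3\beta]$, and
\[
K^{-1}=I-(K-I)+(K-I)^2K^{-1}.
\]
Hence $\langle x,K^{-1}x\rangle\le1+18\beta^2$. The labeling $x^{\otimes t}$ therefore has $Q_0(x^{\otimes t})\le1$, which proves (a).

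Suppose $\varphi$ is unsatisfiable, and let $z$ be any labeling of $V$. For $J\subseteq[t]$, let $W_J$ act as $W$ on the tensor factors in $J$ and as the identity on the others. Draw $t$ independent pairs $(c_i,u_i)$ and condition on $(u_i)_{i\in J}$ and $(c_i)_{i\notin J}$. Let $p(b,\sigma)$ be the conditional probability that the label of $(c_1,\dots,c_t)$ gives the values $b$ to $(u_i)_{i\in J}$ and equals $\sigma$ outside $J$. Then
\[
\langle z,W_Jz\rangle=\E\sum_{b,\sigma}p(b,\sigma)^2\le\E\max_b\sum_\sigma p(b,\sigma)\le\gamma^{|J|}.
\]
The last step holds because, for each fixed $(c_i)_{i\notin J}$, the expected maximum is the winning probability of a strategy in the $|J|$-fold game. Expanding $K^{\otimes t}$ gives
\begin{equation}\label{eq:rep}
\langle z,K^{\otimes t}z\rangle\le(1-\beta+\beta\gamma)^t .
\end{equation}
As $K$ has nonnegative entries, \eqref{eq:rep} remains true if each $z_v$ is multiplied by a sign. Given $a$, choose such a signed labeling with $z_v^\tp a_v=\|a_v\|_\infty$ for all $v$. By Cauchy--Schwarz,
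\[
\bigl(\E_v\|a_v\|_\infty\bigr)^2\le\langle z,K^{\otimes t}z\rangle\bigl\langle a,(K^{-1})^{\otimes t}a\bigr\rangle\le\kappa^tQ_0(a)\le\tau^2Q(a).
\]
Together with $\langle a,a\rangle\le Q(a)$, this proves (b).
\end{proof}

\section{Inapproximability of QP over $\Gr(k,n)$ with fixed $k/n$}\label{sec:fixed}

Let $M\ge2$ be a power of two and let $\lambda\in(0,1]$ be an integer multiple of $1/M$. Apply Lemma~\ref{lem:ell} with
\[
\tau=M^{-6M-2}.
\]
We define a random linear map $y:(\R^R)^V\to\R^M$ as follows.
\begin{enumerate}[\upshape (i)]
\item Choose a scale $j\in[M]$ uniformly and put $m=M^{4j}$.
\item Choose pairwise independent uniform elements $v_1,\dots,v_m\in V$.
\item Independently of these, choose $4$-wise independent vectors $\xi_{li}\in\R^M$, for $l\in[m]$ and $i\in[R]$. Each is zero with probability $1-\lambda/m$, and is otherwise uniform in $\{\pm e_1,\dots,\pm e_M\}$.
\end{enumerate}
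Then set
\[
y(a)=\sum_{l=1}^m\sum_{i=1}^R a_{v_l}(i)\,\xi_{li}.
\]
At a single scale this is a subsampled form of the sketches in \cite{AMS,CCF}.

A small sample space suffices. Let $\mathbb{F}$ be the smallest field of characteristic two with at least $2M^{4M+2}R|V|$ elements. All probabilities in (ii) and (iii) are multiples of $1/|\mathbb{F}|$. So the $v_l$ and $\xi_{li}$ can be read off from the values, at distinct points, of two uniform polynomials over $\mathbb{F}$ of degrees at most one and three. We thus use the uniform distribution on $\Omega=[M]\times\mathbb{F}^6$, a set of size $s^{O(M\log M)}$.

The next lemma says that a labeling gives $\|y\|\ge1$ with probability about $\lambda$. For a family with small entries, on the other hand, $\|y\|$ cannot average much more than $\sqrt\lambda$ on any event of that probability.

\begin{lemma}[Multiscale sampling]\label{lem:samp}
\leavevmode
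\begin{enumerate}[\upshape (a)]
\item If $x$ is a labeling, then $\Pr[y(x)\ne0]\le\lambda$ and $\E\|y(x)\|\ge\lambda(1-\lambda/2-1/M)$.
\item If $\E_v\|a_v\|^2\le1$ and $\E_v\|a_v\|_\infty\le\tau$, then every $w:\Omega\to[0,1]$ satisfies
\[
\E\bigl[w\,\|y(a)\|\bigr]\le\sqrt\lambda\,\bigl(\sqrt{\E w}+M^{-1/2}\bigr)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), condition on $j$ and $v_1,\dots,v_m$. Then $y(x)$ is a sum of $m$ pairwise independent vectors $\xi_{li}$, one for each $l$. By the Bonferroni inequalities, the probability that some summand is nonzero lies between $\lambda-\lambda^2/2$ and $\lambda$. The probability that two nonzero summands lie on the same axis is at most $\lambda^2/(2M)$. If the first event occurs and the second does not, then $\|y(x)\|\ge1$.

For (b), call $v$ \emph{light} at scale $j$ if $\|a_v\|^2\le m/M^2$, \emph{heavy} if $\|a_v\|^2>mM^2$, and \emph{medium} otherwise. Splitting $a$ accordingly gives $y(a)=y_1+y_2+y_3$, the light, medium, and heavy parts. For any family $b$ we have $\E[\|y(b)\|^2\mid j]=\lambda\,\E_v\|b_v\|^2$.

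Each $v$ is medium at no more than one scale, so
\begin{equation}\label{eq:med}
\E\|y_2\|^2\le\lambda/M .
\end{equation}
By Markov's inequality, at most a fraction $1/(mM^2)$ of $V$ is heavy. Thus $\Pr[y_3\ne0]\le M^{-2}$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:heavy}
\E\|y_3\|\le\sqrt\lambda/M .
\end{equation}

Now condition on $j$. Let $b$ be the light part of $a$, and put $\mu=\E_v\|b_v\|^2\le1$ and $p=\lambda/m$. In the expansion of $\|y_1\|^4$, only the terms in which the $\xi_{li}$ pair up have nonzero mean. Two distinct ones satisfy $\E(\xi^\tp\xi')^2=p^2/M$. Therefore
\[
\E\|y_1\|^4\le pm\,\E_v\|b_v\|_4^4+\Bigl(1+\frac2M\Bigr)p^2\,\E\Bigl(\sum_{l=1}^m\|b_{v_l}\|^2\Bigr)^2 .
\]
In the first term, $\E_v\|b_v\|_4^4\le\E_v\bigl[\|b_v\|_\infty\|b_v\|^3\bigr]\le\tau m^{3/2}\le M^{-2}$. By pairwise independence, the last expectation is at most $m^2\mu^2+m\,\E_v\|b_v\|^4\le m^2(\mu^2+M^{-2})$. Since $\E\|y_1\|^2=\lambda\mu$ and $\lambda\ge1/M$, we get
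\[
\Var\|y_1\|^2\le\frac{\lambda}{M^2}+\frac{2\lambda^2}{M}+\Bigl(1+\frac2M\Bigr)\frac{\lambda^2}{M^2}\le\frac{4\lambda^2}{M}.
\]
We also have $(\|y_1\|-\sqrt\lambda)_+\le\bigl|\|y_1\|^2-\lambda\mu\bigr|/(2\sqrt\lambda)$. So for every $j$, and hence unconditionally,
\begin{equation}\label{eq:light}
\E(\|y_1\|-\sqrt\lambda)_+^2\le\lambda/M .
\end{equation}

Finally, $\|y(a)\|\le\sqrt\lambda+(\|y_1\|-\sqrt\lambda)_++\|y_2\|+\|y_3\|$. By \eqref{eq:med}--\eqref{eq:light}, Cauchy--Schwarz, and $w^2\le w\le1$,
\[
\E\bigl[w\,\|y(a)\|\bigr]\le\sqrt\lambda\,\E w+2\sqrt{\lambda\,\E w/M}+\sqrt\lambda/M,
\]
which is the bound in (b).
\end{proof}

We next turn the numbers $\|y(a)\|$ into eigenvalues.

\begin{proposition}[Satisfiability as Grassmannian QP]\label{prop:red}
Let $M$ and $\lambda$ be as above and let $\varphi$ have length $s$. Put $N=2^M|\Omega|=s^{O(M\log M)}$, and suppose that $MN\le k\le\lambda n/2$. In time $s^{O(M\log M)}n^{O(1)}$ one can construct a rational positive semidefinite quadratic form $f$ on $\mathbb{S}^n$ whose maximum over $\Gr(k,n)$ satisfies
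\begin{alignat}{2}
f_{\max}&\ge\frac{\lambda^2(1-\lambda/2-1/M)^2}{1+1/M}&\qquad&\text{if $\varphi$ is satisfiable,}\label{eq:yes}\\
f_{\max}&\le\lambda^3\Bigl(1+\frac{2}{\sqrt{\lambda M}}\Bigr)^4&&\text{if $\varphi$ is unsatisfiable.}\label{eq:no}
\end{alignat}
\end{proposition}

\begin{proof}
The Clifford matrices
\[
\Gamma_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(M-i)},\qquad i\in[M],
\]
are symmetric traceless involutions that anticommute. So for $y\in\R^M$, the matrix $\Gamma(y)=\sum_iy_i\Gamma_i$ has eigenvalues $\|y\|$ and $-\|y\|$, each repeated $2^{M-1}$ times.

Let $r=\lfloor2k/(\lambda N)\rfloor$. Then $r\ge M$, $rN\le n$, and
\begin{equation}\label{eq:rank}
\lambda\le\frac{2k}{rN}\le\lambda+\frac1M .
\end{equation}
Let $X(a)\in\mathbb{S}^n$ be block diagonal, with $r$ copies of $\Gamma(y(a))$ for each point of $\Omega$, followed by a zero block of size $n-rN$. This matrix depends linearly on $a$. Define
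\[
f(P)=\max_{Q(a)\le1}\Bigl(\frac{2}{rN}\langle X(a),P\rangle\Bigr)^2 .
\]
In coordinates, write $Q(a)=a^\tp\mathsf{Q}a$ and write the expression in parentheses as $a^\tp b(P)$. Then $b$ is a rational linear map and $f(P)=b(P)^\tp\mathsf{Q}^{-1}b(P)$. So $f$ is a positive semidefinite quadratic form, computable in the stated time.

Suppose $\varphi$ is satisfiable, and take $x$ from Lemma~\ref{lem:ell}(a). By Lemma~\ref{lem:samp}(a) and \eqref{eq:rank}, $X(x)$ has at most $k$ positive and at most $k\le n-k$ negative eigenvalues. Its $k$ largest eigenvalues therefore consist of all the positive ones and possibly some zeros. For the corresponding $P\in\Gr(k,n)$,
\[
\frac{2}{rN}\langle X(x),P\rangle=\E\|y(x)\|\ge\lambda(1-\lambda/2-1/M).
\]
As $Q(x)\le1+1/M$, this gives \eqref{eq:yes}.

Suppose $\varphi$ is unsatisfiable, and let $Q(a)\le1$ and $P\in\Gr(k,n)$. By Ky Fan's maximum principle, $\langle X(a),P\rangle$ is bounded by a sum of at most $k$ positive eigenvalues of $X(a)$. Each point of $\Omega$ contributes $r2^{M-1}$ copies of the eigenvalue $\|y(a)\|$. Let $w$ be the fraction of these copies that occur in the sum. Then $\E w\le2k/(rN)\le\lambda+1/M$, and Lemmas~\ref{lem:ell}(b) and \ref{lem:samp}(b) give
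\[
\frac{2}{rN}\langle X(a),P\rangle\le\E\bigl[w\,\|y(a)\|\bigr]\le\sqrt\lambda\,\bigl(\sqrt\lambda+2M^{-1/2}\bigr)^2 .
\]
The same holds for $-a$, and \eqref{eq:no} follows.
\end{proof}

From here on, a function $k(n)$ is assumed to be computable in time polynomial in $n$.

\begin{theorem}[Grassmannian quadratic programming is inapproximable I]\label{thm:I}
Fix $\delta\in(0,\frac14)$ and $c>0$, and suppose that $n^c\le k(n)\le\delta n$ for all large $n$. It is NP-hard to approximate the maximum of a positive semidefinite quadratic form over $\Gr(k(n),n)$ within the factor
\[
\frac1{2\delta}-1 .
\]
In particular, if $n^c\le k(n)=o(n)$, then every constant factor is NP-hard.
\end{theorem}

\begin{proof}
Let $\lambda=\lceil2\delta M\rceil/M$. As $M\to\infty$, the ratio of the bounds in \eqref{eq:yes} and \eqref{eq:no} tends to
\[
\frac{(1-\delta)^2}{2\delta}>\frac1{2\delta}-1 .
\]
Fix $M$ for which this ratio exceeds $1/(2\delta)-1$. Then $N$ is polynomial in $s$, so we can choose $n$, also polynomial in $s$, with $MN\le k(n)\le\lambda n/2$. By Proposition~\ref{prop:red}, an estimate of $f_{\max}$ within the stated factor decides whether $\varphi$ is satisfiable. A point attaining that factor provides such an estimate.
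\end{proof}

\section{Inapproximability for growing $n/k$ and for other models}\label{sec:grow}

The exponent in Proposition~\ref{prop:red} is nearly linear in $M$, so we can let $M$ grow.

\begin{theorem}[Grassmannian quadratic programming is inapproximable II]\label{thm:II}
Fix $\eta\in(0,1)$ and $\varepsilon\in(0,\frac12)$. Suppose that $k=k(n)$ satisfies $n/k\to\infty$ and $n/k\le(\log n)^{1-\eta}$ for all large $n$. Unless $\mathrm{NP}\subseteq\mathrm{quasiP}$, no polynomial-time algorithm approximates the maximum of a positive semidefinite quadratic form over $\Gr(k,n)$ within the factor $(\frac12-\varepsilon)\,n/k$.
\end{theorem}

\begin{proof}
Given $\varphi$ of length $s$, define $n$ by $\log_2n=\lceil\log_2s\rceil^{\lceil2/\eta\rceil}$ and put $\delta=k(n)/n$. For a constant $L\ge1$, let $M$ be the power of two in $[L/\delta,2L/\delta)$, and let $\lambda=\lceil2\delta M\rceil/M$. Then
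\[
M\log M\log s=O\bigl((\log n)^{1-\eta/2}\log\log n\bigr)=o(\log n).
\]
So for large $s$ we have $MN\le k\le\lambda n/2$, and Proposition~\ref{prop:red} runs in time $n^{O(1)}$, which is quasipolynomial in $s$. Moreover $\lambda\le2\delta(1+1/L)$, $\lambda M\ge L$, $\lambda\to0$, and $M\to\infty$. The ratio of the bounds in \eqref{eq:yes} and \eqref{eq:no} is thus at least
\[
\frac{1-o(1)}{2\delta\,(1+1/L)(1+2/\sqrt L)^4}.
\]
This exceeds $(\frac12-\varepsilon)/\delta$ once $L$ and $s$ are large.
\end{proof}

Let $\operatorname{V}(k,n)$ denote the Stiefel manifold of $n\times k$ matrices with orthonormal columns.

\begin{corollary}[Other models]\label{cor:other}
Theorems~\ref{thm:I} and \ref{thm:II} also hold for maximizing:
\begin{enumerate}[\upshape (i)]
\item nonnegative quadratic polynomials over $\{bI+(a-b)P:P\in\Gr(k,n)\}$, for fixed rational $a\ne b$;
\item nonnegative $\operatorname{O}(k)$-invariant quartic forms over $\operatorname{V}(k,n)$ or $\operatorname{V}(k,n)/\operatorname{O}(k)$;
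\item positive semidefinite quadratic forms over the convex hull of $\Gr(k,n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), use $W\mapsto f((W-bI)/(a-b))$ and $Y\mapsto f(YY^\tp)$. Their coefficients are computable in polynomial time, and they take the same values as $f$ does on $\Gr(k,n)$. For (iii), a convex function has the same maximum on a compact set as on its convex hull.
\end{proof}

\section{The factor $n/(2k)$ is attained for positive semidefinite QP}\label{sec:psd}

In this and the next section, $\delta=k/n\le\frac12$. For a finite tuple $A=(A_i)$ in $\mathbb{S}^n$ and independent standard Gaussians $g=(g_i)$, write
\[
G_A=\sum_ig_iA_i,\qquad S_A=\sum_iA_i^2,\qquad T_A=\sum_iA_i\otimes A_i .
\]
We use two relaxations of the Grassmannian:
\[
\mathcal{A}=\{A:S_A\preceq I,\ \tr S_A\le k\},\qquad
\mathcal{A}_+=\{A\in\mathcal{A}:T_A\succeq0,\ \tr T_A\le k^2\}.
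\]
Every $P\in\Gr(k,n)$ belongs to $\mathcal{A}_+$ as a tuple of length one. For a quadratic form $q$, maximizing $\sum_iq(A_i)$ over either set is a semidefinite program in the variable $\sum_i\vect(A_i)\vect(A_i)^\tp\succeq0$. The condition $T_A\succeq0$ is a partial transpose condition in the sense of \cite{Peres}, and it will account for the constant $\frac12$.

For a random matrix $X$, the norms $\|X\|_{L^p}=(\E\tr|X|^p/n)^{1/p}$ obey H\"older's inequality. The noncommutative Khintchine inequality \cite{Buch} gives
\begin{equation}\label{eq:khin}
\|G_A\|_{L^p}\le C\|S_A\|^{1/2},\qquad 2\le p\le8 .
\end{equation}
If $X$ is a symmetric matrix depending on $g$, then expanding $\E\bigl(X-\sum_ig_i\E[g_iX]\bigr)^2\succeq0$ gives Bessel's inequality
\begin{equation}\label{eq:bessel}
\sum_i\bigl(\E[g_iX]\bigr)^2\preceq\E X^2 .
\end{equation}
Let $[X]_t$ be the matrix obtained by clipping the eigenvalues of $X$ to $[-t,t]$. The following truncation estimate is standard in proofs of Khintchine and Grothendieck inequalities; see \cite{HM,NRV}.

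\begin{lemma}\label{lem:clip}
If $A\in\mathcal{A}$ and $t>0$, then $\E(G_A-[G_A]_t)^2\preceq S_A/(4t^2)$.
\end{lemma}

\begin{proof}
By Wick's formula, $\E G_A^4=S_A^2+\sum_iA_iS_AA_i+\sum_{i,j}A_iA_jA_iA_j$. The first two terms are each at most $S_A$. The third is at most the second, as one sees by expanding $\sum_{i,j}(A_iA_j-A_jA_i)(A_iA_j-A_jA_i)^\tp\succeq0$. So $\E G_A^4\preceq3S_A$. Now use $(|x|-t)_+\le x^2/(4t)$.
\end{proof}

\begin{proposition}[A Grassmannian Grothendieck inequality]\label{prop:gro}
Let $A\in\mathcal{A}_+$, let $B$ be any tuple of the same length, and put $r(g)=k^{-1}\max_{P\in\Gr(k,n)}|\langle G_B,P\rangle|$. Then
\[
\sum_i\langle A_i,B_i\rangle\le(1+C\delta^{1/6})\sqrt{\frac{nk}2}\,\bigl(\E r^2\bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
As $\Gr(k,n)$ spans $\mathbb{S}^n$, we may assume that $\E r^2=1$. Since $r$ is a seminorm of a Gaussian vector, $\E r^4\le C$ \cite[Corollary~3.2]{LT}. Put
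\[
W(g)=[G_B]_{r(g)},\qquad L_i=\E[g_iW].
\]
Then $W$ is odd in $g$ and $\|W\|\le r$. By \eqref{eq:bessel} we have $S_L\preceq I$. Hence $\|W\|_{L^4}$ and $\|G_L\|_{L^4}$ are at most $C$.

\emph{Step 1: $W$ is almost linear.} Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $G_B$. The average of any $k$ of them lies in $[-r,r]$. As $k\le n/2$, this forces $|\mu_k|\le r$, and so $\sum_i(\mu_i-r)_+\le\sum_{i\le k}(\mu_i-\mu_k)\le2kr$. The same holds for $-G_B$. Thus
\begin{equation}\label{eq:nuc}
\tr|G_B-W|\le4kr .
\end{equation}
Let $g'$ be an independent copy of $g$, and put $g''=(g+g')/\sqrt2$,
\[
D=W(g'')-\frac{W(g)+W(g')}{\sqrt2},\qquad u=r(g)+r(g')+r(g'').
\]
Clearly $\|D\|\le u$. Since $G_B$ is linear in $g$, \eqref{eq:nuc} gives $\tr|D|\le4ku$. Hence $\|D\|_{L^2}^2\le4\delta\,\E u^2\le36\delta$. Let $W_j$ be the Hermite component of $W$ of degree $j$, so that $W_1=G_L$ and $W_j=0$ for even $j$. Then
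\[
\E[D\mid g]=\sum_{j\ge3}(2^{-j/2}-2^{-1/2})W_j .
\]
Each coefficient has absolute value at least $2^{-3/2}$, so by orthogonality,
\begin{equation}\label{eq:lin}
\|W-G_L\|_{L^2}\le C\sqrt\delta .
\end{equation}

\emph{Step 2: replacing $B$ by $L$.} Let $\nu$ be the maximum of $\sum_i\langle A_i',B_i\rangle$ over $A'\in\mathcal{A}$ of the same length as $B$. For any such $A'$ and any $t>0$, write $G_{A'}=H+Y$ with $H=[G_{A'}]_t$. By Lemma~\ref{lem:clip} and \eqref{eq:bessel}, the tuple $(2t\,\E[g_iY])$ lies in $\mathcal{A}$, so $\E\langle Y,G_B\rangle\le\nu/(2t)$. Lemma~\ref{lem:clip} and Cauchy--Schwarz give $|\E\langle Y,W\rangle|\le\sqrt{nk}/(2t)$. By \eqref{eq:nuc}, $\E\langle H,G_B-W\rangle\le4kt$. Altogether,
\begin{equation}\label{eq:BL}
\sum_i\langle A_i',B_i-L_i\rangle=\E\langle G_{A'},G_B-W\rangle\le4kt+\frac{\nu+\sqrt{nk}}{2t}.
\end{equation}
Also $\sum_i\langle A_i',L_i\rangle\le\sqrt{nk}$. Taking $t=1$ and maximizing over $A'$ now gives $\nu\le11\sqrt{nk}$. Taking $t=\delta^{-1/4}$ and $A'=A$ in \eqref{eq:BL}, we obtain
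\[
\sum_i\langle A_i,B_i\rangle\le\sum_i\langle A_i,L_i\rangle+10\,\delta^{1/4}\sqrt{nk}.
\]

\emph{Step 3: normalizing $A$.} Let $\Pi$ be the spectral projection of $S_A$ for the interval $[0,\delta^{2/3}]$. Then $\rank(I-\Pi)\le\delta^{1/3}n$, and so
\[
\sum_i\|L_i-\Pi L_i\Pi\|_\F^2\le2\tr\bigl((I-\Pi)S_L\bigr)\le2\delta^{1/3}n .
\]
Replacing each $A_i$ by $\Pi A_i\Pi$ therefore changes $\sum_i\langle A_i,L_i\rangle$ by at most $\delta^{1/6}\sqrt{2nk}$. The new tuple, which we still call $A$, lies in $\mathcal{A}_+$ and has $S_A\preceq\delta^{2/3}I$.

Both properties are preserved when all the $A_i$ are conjugated by one orthogonal matrix. Choose the conjugate that maximizes $\sum_i\langle A_i,L_i\rangle$. The first-order condition at this maximum is $\sum_i(A_iL_i-L_iA_i)=0$. So $F=\sum_iA_iL_i$ is symmetric, and it remains to show that
\begin{equation}\label{eq:goal}
\frac2n(\tr F)^2\le(1+C\delta^{1/6})k .
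\end{equation}

\emph{Step 4: a fourth moment.} By Wick's formula and $T_A\succeq0$,
\[
\E\tr(G_AG_LG_AG_L)=2\tr(F^2)+\sum_j\vect(L_j)^\tp T_A\vect(L_j)\ge\frac2n(\tr F)^2 .
\]
In the other direction,
\[
\tr(G_AG_LG_AG_L)\le\|G_AG_L\|_\F^2\le r^2\tr(G_A^2)+\tr\bigl(G_A^2(G_L^2-W^2)\bigr).
\]
Write $G_L^2-W^2=(G_L-W)G_L+W(G_L-W)$. By H\"older's inequality, \eqref{eq:khin}, and \eqref{eq:lin}, the last term has mean at most
\[
n\|G_A\|_{L^8}^2\|G_L-W\|_{L^2}\bigl(\|G_L\|_{L^4}+\|W\|_{L^4}\bigr)\le Cn\delta^{2/3}\delta^{1/2}=C\delta^{1/6}k .
\]
For the other term, note that $0\preceq T_A\preceq\frac12(S_A\otimes I+I\otimes S_A)\preceq\delta^{2/3}I$. Hence
\[
\Var\tr(G_A^2)=2\sum_{i,j}\langle A_i,A_j\rangle^2=2\tr(T_A^2)\le2\delta^{2/3}k^2 .
\]
As $\E\tr(G_A^2)\le k$, $\E r^2=1$, and $\E r^4\le C$, Cauchy--Schwarz gives $\E[r^2\tr(G_A^2)]\le k+C\delta^{1/3}k$. This proves \eqref{eq:goal}.
\end{proof}

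The rounding below is Gaussian rounding, as in \cite{Nes}, followed by one linear maximization.

\begin{theorem}[The threshold is attained]\label{thm:psd}
There is a randomized polynomial-time algorithm that, given $1\le k\le n/2$ and a positive semidefinite quadratic form $f$ on $\mathbb{S}^n$, finds with high probability a point of $\Gr(k,n)$ attaining the factor
\[
\bigl(1+C(k/n)^{1/6}\bigr)\frac{n}{2k}.
\]
\end{theorem}

\begin{proof}
Write $f(X)=\langle X,\Phi X\rangle$ with $\Phi$ a positive semidefinite operator on $\mathbb{S}^n$. Compute $A\in\mathcal{A}_+$ maximizing $\sigma=\sum_if(A_i)$. Then $\sigma\ge f_{\max}$, and we may assume $\sigma>0$. Put $B_i=\Phi A_i$. Draw $g$, and use an eigenvalue decomposition to find $P(g)\in\Gr(k,n)$ maximizing $|\langle G_B,P\rangle|$. Let $\alpha$ be the level of $f(P(g))$. The best of polynomially many draws has value at least $\alpha$ with high probability.

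By Cauchy--Schwarz for $\Phi$, we have $k^2r^2\le f(G_A)f(P(g))$. Also $\E f(G_A)=\sigma$ and $\E f(G_A)^2\le3\sigma^2$. So \eqref{eq:level} gives $k^2\,\E r^2\le\sigma(\alpha+\sigma\sqrt{3\pi})$. As $\sum_i\langle A_i,B_i\rangle=\sigma$, squaring Proposition~\ref{prop:gro} yields
\[
\sigma\le(1+C\delta^{1/6})\frac n{2k}\bigl(\alpha+\sigma\sqrt{3\pi}\bigr).
\]
By the choice of $\pi$, the multiple of $\sigma$ on the right is at most $\sigma/n\le\delta\sigma$. Moving it to the left proves the theorem.
\end{proof}

\section{The factor $O(n/k)$ is attained for general QP}\label{sec:gen}

We now allow arbitrary quadratic polynomials and use the relative factor of Definition~\ref{def:approx}. Assume $2\le k\le n/4$.

For $P\in\Gr(k,n)$, the traceless part $Z=P-\delta I$ satisfies
\[
\tr(Z^2)=k(1-\delta),\qquad Z^2=(1-2\delta)Z+\delta(1-\delta)I .
\]
These identities express constants and the entries of $Z$ as quadratic forms in $Z$. So every quadratic polynomial agrees on $\Gr(k,n)$ with a quadratic form $q$ that depends only on the traceless part of its argument. This form is computable in polynomial time. The next lemma expresses its values off the Grassmannian through its values on it.

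\begin{lemma}\label{lem:rep}
Let $q$ be as above, and let $X\in\mathbb{S}^n$ satisfy $\|X\|\le1$ and $\tr|X|\le k$. In polynomial time one can sample a pair $(w,P)\in\R\times\Gr(k,n)$ such that
\[
q(X)=\E[w\,q(P)],\qquad\E|w|\le C,\qquad|w|\le Cn^2 .
\]
\end{lemma}

\begin{proof}
Replacing $X$ by half its traceless part preserves the hypotheses and divides $q(X)$ by four. So assume $\tr X=0$. Work in an eigenbasis of $X$ and identify diagonal matrices with vectors. Then $X$ becomes a vector $x$, and each $k$-subset of $[n]$, identified with its indicator vector, is a point of $\Gr(k,n)$.

Write $\bar z$ for the mean of the entries of $z\in\R^n$. The quadratic form $\sum_im_i(z_i-\bar z)^2$ has diagonal coefficients $(1-2/n)m_i+\bar m/n$, and these can be prescribed at will. We may therefore write
\[
q(z)=h(z)+\sum_im_i(z_i-\bar z)^2,
\]
where the quadratic form $h$ has no square terms. Like $q$, it is unchanged when a constant is added to every entry of $z$. Let $\ell(z)=\sum_i(m_i-\bar m)z_i$. For a $k$-set $S$,
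\begin{equation}\label{eq:three}
q(S)=k(1-\delta)\bar m+(1-2\delta)\ell(S)+h(S).
\end{equation}

To \emph{resize} an $s$-set $S$ to size $s'$ is to pass to a uniform subset or superset of size $s'$. If $s'<s$ and $s\ge2$, this multiplies $\ell(S)$ and $h(S)$ in expectation by
\[
\frac{s'}{s}\qquad\text{and}\qquad\frac{s'(s'-1)}{s(s-1)}
\]
respectively. Complementation negates $\ell$ and preserves $h$. So if $s'>s$, the same formulas hold with $n-s'$ and $n-s$ in place of $s'$ and $s$.

Let $\mathcal{D}$ be the averaging operator on $k$-sets that resizes to $j=\lfloor k/2\rfloor$ and back to $k$. It multiplies the three terms of \eqref{eq:three} by
\[
1,\qquad\theta_1=\frac jk\cdot\frac{n-k}{n-j}\in\Bigl[\frac14,\frac12\Bigr],\qquad\theta_2\in[0,\theta_1^2].
\]
These numbers are at least $3/16$ apart. By Lagrange interpolation, each term of \eqref{eq:three} is a linear combination of $q(S)$, $\mathcal{D}q(S)$, and $\mathcal{D}^2q(S)$ with bounded coefficients. A linear combination of boundedly many terms can be sampled by picking one at random and reweighting. As $1-2\delta\ge\frac12$, each of $k\bar m$, $\ell(S)$, and $h(S)$ thus has the form $\E[w\,q(P)]$ with $|w|\le C$.

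If $S$ has arbitrary size $s$, resizing it to $k$ multiplies $\ell(S)$ and $h(S)$ by factors of at least $\frac12(1+s^2/k^2)^{-1}$. So $\ell(S)$ and $h(S)$ have the same form with $|w|\le C(1+s^2/k^2)$.

Next let $z\in[0,1]^n$ with $\sum_iz_i\le k$, and put each $i$ in $S$ independently with probability $z_i$. Then $\ell(z)=\E\ell(S)$, $h(z)=\E h(S)$, and $\E|S|^2\le k^2+k$. So $\ell(z)$ and $h(z)$ have the required form, with $\E|w|\le C$ and $|w|\le Cn^2$. Finally, with operations on $x$ taken entrywise,
\[
q(x)=2h(x_+)+2h((-x)_+)-h(|x|)+\ell(x^2)+\bar m\|x\|^2 .
\]
Since $\|x\|^2\le k$, all five terms are covered by the cases above.
\end{proof}

\begin{theorem}[General quadratic polynomials]\label{thm:gen}
There is a randomized polynomial-time algorithm that, given $2\le k\le n/4$ and any quadratic polynomial $f$, finds with high probability a point of $\Gr(k,n)$ attaining the relative factor $Cn/k$.
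\end{theorem}

\begin{proof}
Fix $P_0\in\Gr(k,n)$ and subtract a constant so that $f(P_0)=0$. Let $q$ be the quadratic form constructed above and $b$ its symmetric bilinear form. By solving two semidefinite programs, find $A\in\mathcal{A}$ maximizing $\sigma=|\sum_iq(A_i)|$. Then
\[
\sigma\ge\max_{P\in\Gr(k,n)}|f(P)|\ge\tfrac12(f_{\max}-f_{\min}).
\]

Call a random symmetric matrix $X$ \emph{admissible} if $\E X^2\preceq I$ and $\tr\E X^2\le k$. Factoring its second moment matrix produces a tuple in $\mathcal{A}$, so $|\E q(X)|\le\sigma$. If $X$ and $Y$ are admissible, then so are $(X\pm Y)/2$, and polarization gives $|\E b(X,Y)|\le2\sigma$.

Let $G=G_A$ and $H=[G]_4$. Both are admissible, and so is $8(G-H)$ by Lemma~\ref{lem:clip}. Since $q(G)-q(H)=b(G-H,G)+b(G-H,H)$, we get $|\E q(H)|\ge\sigma/2$.

Put $t=4+\sqrt n\,\|G\|_\F/k$. Then $\E t^2\le Cn/k$ and $\E t^4\le Cn^2$, and $H/t$ satisfies the hypotheses of Lemma~\ref{lem:rep}. Draw $g$, and then draw $(w,P)$ from that lemma. Let $\alpha$ be the level of $|f(P)|$. By \eqref{eq:level} with $U=t^2|w|$,
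\[
\frac\sigma2\le\E\bigl[t^2|w|\,|f(P)|\bigr]\le C\frac nk\alpha+Cn^3\sqrt\pi\,\sigma\le C\frac nk\alpha+\frac\sigma4 .
\]
Hence $\alpha\ge k(f_{\max}-f_{\min})/(Cn)$. With high probability, polynomially many draws produce a point $P$ with $|f(P)-f(P_0)|\ge\alpha$. The better of $P$ and $P_0$ then has value at least $f_{\min}+\alpha$.
\end{proof}

\section{Conclusion}

When $k$ is a small fixed fraction of $n$, or a slowly vanishing one, global optimization of a quadratic function over $\Gr(k,n)$ in polynomial time must lose a factor of order $n/k$, and need lose no more. For positive semidefinite forms, a single semidefinite relaxation attains the optimal leading constant $\frac12$.

\subsection*{Future work} The threshold cannot remain of order $n/k$ all the way down to $k=1$, where a relative factor $O(n/\log n)$ is available from quartic optimization on the sphere \cite{So}. We do not know where it changes. Our reduction needs $k$ to grow, and it does not decide whether a constant factor is NP-hard for fixed $k$. The leading constant for arbitrary quadratic polynomials also remains to be found.

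\end{document}
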